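# The optimal speed condition for strong ergodicity of serial dynamics with vanishing noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider serial update dynamics of $N$ variables, with finitely many and at least three configurations, whose instantaneous invariant distributions converge. The noise vanishes more slowly than $n^{-\alpha}$, with $\alpha\le 1/N$, and the transition probabilities change at speed $o(n^{-\delta})$. Gielis and Maes proved strong ergodicity for $\alpha<1/N$ and $\delta>2\alpha N$. We show that the exact range is $\delta\ge\min\{\alpha D,1+\alpha\}$, where $D=N/2+\lfloor N/2\rfloor$ for two-valued variables and $D=2N$ otherwise. The main tool applies to sufficiently aperiodic chains on any fixed finite state space whose invariant distributions stay close to one distribution. It replaces the squared relaxation time $\tau_1^2$ of the usual adiabatic condition by $\tau_1^{1/2}\tau_2^{3/2}$, where $\tau_2$ is the second relaxation time. We also give conditions on higher derivatives, which are optimal for variables with at least three values.

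## 1. Introduction

Simulated annealing is the best known example of a Markov chain whose transition rule changes while it runs. Each rule has an invariant distribution $\mu_n$, these distributions converge as the noise is turned off, and one wants the law of the chain to have the same limit. This property is called strong ergodicity. For Gibbs rules with a fixed energy, Geman and Geman [10] gave a sufficient cooling condition and Hajek [12] found the optimal one.

For a general rule, two things can go wrong. The noise may vanish so fast that the chain is trapped, or the rule may change so fast that the chain is driven away from $\mu_n$. The classical way to exclude the second possibility is to assume that $\sum_n\|\mu_{n+1}-\mu_n\|<\infty$ [14]. Anily and Federgruen [2] verified this for classes of non-oscillating rules, and Connors and Kumar [7] analysed rules given by powers of one small parameter. Gielis and Maes [11, theorem 2] obtained a condition on the transition probabilities alone. Suppose that $N$ variables are updated one at a time, that the noise vanishes more slowly than $n^{-\alpha}$ with $\alpha<1/N$, and that the rule changes at speed $o(n^{-\delta})$. They showed that, if $\mu_n$ converges, the dynamics is strongly ergodic when
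$$\delta>2\alpha N. \tag{1}$$

The relaxation time here is $O(n^{\alpha N})$, so (1) makes the speed small compared with the inverse square of that time. The same square governs the later adiabatic theorems of Bradford [4], Walton [19] and, in the worst case, Takahashi [18]. It is optimal for following an invariant distribution that moves [4]. Other tracking bounds, such as the recent one in [8], are expressed through the motion of $\mu_n$ itself.

In this paper we use the convergence of $\mu_n$ to go below the square. For a sufficiently aperiodic chain on a fixed finite set, we show that the speed need only be small compared with $\tau_1^{-1/2}\tau_2^{-3/2}$, where $\tau_1$ and $\tau_2$ are the two longest relaxation times. This order cannot be improved. For two-valued variables, the geometry of the hypercube prevents $\tau_1$ and $\tau_2$ from both being of the largest order, and the exponent in (1) drops by at least a factor of two. With three or more values, the factor $2N$ cannot be lowered, but bounds on higher derivatives allow faster changes. The results are stated in section 2.

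Section 3 contains an application to annealing and the example that proves optimality. In section 4 we construct a slow observable from spanning forests. The theorems are proved in section 5, and two supporting calculations are left to the appendix.

## 2. Definitions and main results

We use the setting of [11]. There are $N$ variables with values in $\{0,\dots,M-1\}$, so the configuration space $\Omega$ has $d=M^N$ elements. We assume $d\ge3$, which leaves out only trivial cases and a single two-valued variable. At time $n$ a site $i$ is selected uniformly. If the configuration is $x$, the variable at $i$ receives the value $\zeta$ with probability $p^{(i)}_n(\zeta|x)$. These probabilities are defined for all real times $t\ge0$, and $P_t$ is the resulting transition matrix. Put
$$q_t=\max_{i,x,x'}\frac12\sum_\zeta\big|p^{(i)}_t(\zeta|x)-p^{(i)}_t(\zeta|x')\big|,\qquad \Gamma_r(t)=\max_{i,x}\sum_\zeta\Big|\frac{d^r}{dt^r}p^{(i)}_t(\zeta|x)\Big|.$$
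Thus $1-q_t$ measures the noise and $\Gamma_1(t)$ the speed. When $q_n<1$, the matrix $P_n$ has a unique invariant distribution $\mu_n$.

Signed measures are row vectors with the $\ell^1$ norm. Functions carry the supremum norm, and matrices the largest absolute row sum.

**Definition 1.** *A dynamics for which $\mu_\infty=\lim_n\mu_n$ exists is strongly ergodic if $\nu P_{n_0+1}\cdots P_n\to\mu_\infty$ for every probability distribution $\nu$ and every $n_0$.*

We write $\omega_n=\sup_{j\ge n/2}\|\mu_j-\mu_\infty\|$.

Our first result does not need the serial structure. Let $P$ be any stochastic matrix on $d\ge 3$ states with a unique invariant distribution, and write $\det(sI+I-P)=\sum_{k\ge1} f_ks^k$.

**Definition 2.** *The first two relaxation times of $P$ are $\tau_1=f_2/f_1$ and $\tau_2=f_3/f_2$.*

If $u_1,u_2,\dots$ are the non-zero eigenvalues of $I-P$, ordered by increasing modulus, then $\tau_1=\sum_i1/u_i$ and $\tau_1\tau_2=\sum_{i<j}1/(u_iu_j)$. By (A1) below, $\tau_1$ is comparable to $1/|u_1|$ and $\tau_2\le C/|u_2|$, with constants depending on $d$.

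We call $P$ *$T$-aperiodic* if for every $x$ there is a $z$ with
$$\min\{P(x,z),P^2(x,z)\}\ge 1/T.$$
A lazy matrix, meaning one with $P(x,x)\ge\frac12$ for all $x$, is $4$-aperiodic.

**Theorem 1.** *Let $P_0,\dots,P_n$ be stochastic matrices on $d\ge3$ states with unique invariant distributions $\mu_j$, and let $\pi$ be a probability distribution. Let $2\le T_2\le T_1$ and $S\ge T_2^2$. Suppose that each $P_j$ is $T_2$-aperiodic and satisfies*
$$\tau_1\le T_1,\qquad \tau_2\le T_2,\qquad \tau_1\tau_2\le S,\qquad \|\mu_j-\pi\|\le\omega,$$
*and that $\|P_{j+1}-P_j\|\le\gamma$ for $j<n$. Then, for every probability distribution $\nu$,*
$$\|\nu P_0\cdots P_{n-1}-\pi\|\le C\Big[\omega+\gamma T_2\sqrt S+\exp\Big(-\frac{cn}{T_1+T_2\log T_1}\Big)\Big], \tag{2}$$
*where $C,c>0$ depend only on $d$.*

One can always take $S=T_1T_2$, and the middle term is then $\gamma T_1^{1/2}T_2^{3/2}$.

**Corollary 1.** *Let $(P_n)$ be lazy stochastic matrices on $d\ge3$ states whose unique invariant distributions converge. Suppose that $\tau_1=O(n^{a_1})$ and $\tau_2=O(n^{a_2})$, with $0\le a_2\le a_1<1$. If*
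$$\|P_{n+1}-P_n\|=o\big(n^{-(a_1+3a_2)/2}\big),$$
*the chain is strongly ergodic. For every $0<a_2<a_1<1$, this fails on three states if $(a_1+3a_2)/2$ is replaced by any smaller number.*

We return to serial dynamics. Fix $0<\alpha\le1/N$ and $\delta>0$, and consider the conditions
$$\lim_{n\uparrow\infty}n^\alpha(1-q_n)=\infty\quad\text{and}\quad \mu_\infty\text{ exists}, \tag{3}$$
$$\lim_{t\uparrow\infty}t^\delta\,\Gamma_r(t)=0. \tag{4}$$
For $r=1$ these are the hypotheses of [11, theorem 2], without (1). Define
$$D=\begin{cases}N/2+\lfloor N/2\rfloor&\text{if }M=2,\\ 2N&\text{if }M\ge3.\end{cases}$$

**Theorem 2.** *Every dynamics satisfying (3) and (4) with $r=1$ is strongly ergodic if and only if*
$$\delta\ge\min\{\alpha D,\,1+\alpha\}.$$
*Moreover, when $\alpha<1/N$ and $\delta\ge\alpha D$, each such dynamics has a constant $C$ such that, for all $\nu$ and all large $n$,*
$$\|\nu P_1\cdots P_n-\mu_\infty\|\le C\big(\omega_n+n^{\alpha D-\delta}\big). \tag{5}$$

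The last result uses higher derivatives.

**Theorem 3.** *Let $r\ge1$. Every dynamics satisfying (3) and (4) is strongly ergodic if*
$$\delta\ge\min\{(r+1)\alpha N,\,r+\alpha\}.$$
*When $\alpha<1/N$ and $\delta\ge(r+1)\alpha N$, the bound (5) holds with $D$ replaced by $(r+1)N$. If $M\ge3$, no smaller $\delta$ guarantees strong ergodicity.*

**Remark 1.** Suppose that $\mu_\infty$ exists and $\Gamma_1(t)=O(1/t)$. Then (1) allows $\alpha<1/(2N)$. For $M=2$, theorem 2 allows every $\alpha<1/N$, which is the whole range in which [11] proves loss of memory (weak ergodicity). Theorem 3 gives that range for all $M$ when $\Gamma_r(t)=O(t^{-r})$ for every $r$. The alternative $\delta\ge r+\alpha$ is degenerate: we shall see that the noise then cannot vanish.

**Remark 2.** The convergence of $\mu_n$ is used in an essential way. This is why (5) contains $\omega_n$, whereas the estimate in [11] involves the distance from $\mu_\infty$ only at time $n$. We make no attempt to optimize the dependence of the constants on $d$.

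**Remark 3.** When $\tau_2\ll\tau_1$, the chain is nearly a two-state process. Such reductions are familiar for driven bistable systems; see for instance [3]. A two-state process with small rates converges whenever it loses memory and its invariant distributions converge, however fast the rates vary. The difficulty is to bound the errors of the reduction, which accumulate during a time $\tau_1$.

## 3. Annealing and pumping

**Example 1.** Let $U$ be a non-constant energy with minimum $0$, maximum $U_{\max}$ and smallest positive value $U_{\min}$. Run the heat bath rule with a schedule that reheats repeatedly:
$$\beta_t=(b+b'\sin t^{1-\kappa})\log t,\qquad 0<b'<b,\quad 0<\kappa<1,\quad t\ge2.$$
The Gibbs distributions converge to the uniform distribution on the minima of $U$. Their increments are not summable if $\kappa+(b-b')U_{\min}<1$.

We have $1-q_t\ge M^{-1}t^{-(b+b')U_{\max}}$ and $\Gamma_r(t)=O(t^{-r\kappa}\log^rt)$. With these bounds, (1) requires $\kappa>2N(b+b')U_{\max}$. Theorem 3, with $r$ large, gives strong ergodicity for $\kappa>N(b+b')U_{\max}$. For $M=2$, theorem 2 gives this from the first derivative alone.

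The next example proves all the optimality statements. It is a stochastic pump in the sense reviewed in [17]: two small transition probabilities are switched on in turn, and together they carry the chain to a place that neither can reach alone.

**Example 2.** Choose configurations $\sigma_1,\sigma_2$ as follows. For $M\ge3$, take $\sigma_1\equiv1$ and $\sigma_2\equiv2$. For $M=2$, let $\sigma_1$ be the indicator of $\lfloor N/2\rfloor$ sites and $\sigma_2$ the indicator of the others. Let $N_l$ be the number of non-zero sites of $\sigma_l$. In both cases
$$1\le N_1\le N_2,\qquad D=(3N_1+N_2)/2.$$
Let $\mathbf 0$ be the zero configuration. Let $\Omega_2$ consist of the $x$ with $x(i)=\sigma_2(i)\ne0$ for some $i$, and put $\Omega_1=\Omega\setminus(\Omega_2\cup\{\mathbf 0\})$.

Take $0<\alpha_1<\alpha_2<1/N$ and set
$$\kappa=N_1\alpha_1-\iota,\qquad u=\tfrac12(N_1\alpha_1+N_2\alpha_2)-\iota.$$
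For small $\iota>0$,
$$0<\kappa<N_1\alpha_1<u,\qquad 2u-\kappa<N_2\alpha_2<1. \tag{6}$$
Let $\chi$ be a smooth function of period $1$ with values in $[0,1]$, equal to $1$ on $[\frac18,\frac38]$ and to $0$ on $[\frac12,1]$. Put
$$X_t=t^{-u}\chi(t^{1-\kappa}),\qquad Y_t=t^{-u}\chi(t^{1-\kappa}-\tfrac12).$$
For large $t$, the selected site $i$ receives the following value:

- from $\mathbf 0$: $\sigma_1(i)$ with probability $X_t$, and otherwise $0$;
- from $\Omega_1$: $\sigma_2(i)$ with probability $Y_t$, $0$ with probability $t^{-\alpha_1}$, and otherwise $\sigma_1(i)$;
- from $\Omega_2$: $0$ with probability $t^{-\alpha_2}$, and otherwise $\sigma_2(i)$.

Extend the rule smoothly to small $t$. For large $t$ the value $0$ always has probability at least $t^{-\alpha_2}$. Hence
$$1-q_t\ge t^{-\alpha_2},\qquad \Gamma_r(t)=O\big(t^{-u-r\kappa}+t^{-r-\alpha_1}\big). \tag{7}$$
Lemma A2 shows that $\mu_n$ converges to the point mass at $\mathbf 0$, while the law of the chain does not.

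## 4. A forest argument

Let $P$ be a stochastic matrix on $d\ge3$ states with a unique invariant distribution $\mu$, and put $L=P-I$. In this section and in the proof of theorem 1, the constants $C$, $c$ and those in $O(\cdot)$ depend only on $d$.

An edge $e=(x,z)$, with $x\ne z$, has weight $w_e=P(x,z)$. A *forest* is a set of edges without cycles such that at most one edge leaves each state. Its *roots* are the states that no edge leaves. The *tree* of a root consists of that root and the states leading to it. The weight of a forest is the product of its edge weights.

We use the matrix forest theorem [6]. Let $A_R$ be the restriction of $I-P$ to the complement of a set $R$.

- The coefficient of $s^k$ in $\det(sI+A_R)$ is the total weight of the forests whose roots are the states of $R$ and $k$ others.
- The coefficient of $s^{k-1}$ in the $(x,z)$ entry of the adjugate of $sI+A_R$ is the weight of those among them in which $z$ is a root and $x$ lies in its tree.

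In particular, $f_k$ is the weight of all forests with $k$ roots. Such formulas are used to bound solutions of Poisson equations in [15].

Fix a state $a$ with $\mu(a)>0$. Let $\varphi_k$ be the weight of the forests with $k$ roots, one of which is $a$. The Markov chain tree theorem gives $\varphi_1=\mu(a)f_1>0$, and deleting edges shows that $\varphi_2,\varphi_3>0$. Write $A=A_{\{a\}}$ and
$$\operatorname{adj}(sI+A)=\varphi_2\,(H+sH'+\cdots),\qquad g=\frac{\varphi_1}{\varphi_2},\qquad \tau=\frac{\varphi_3}{\varphi_2}.$$
The matrices $H,H'$ are non-negative, with $\operatorname{tr}H=1$ and $\|H'\|\le\tau$. Multiplying the adjugate by $sI+A$ gives
$$AH=HA=gI,\qquad I-H=AH'. \tag{8}$$
Since $A^{-1}$ has diagonal entries at least $1$, we have $g\le1$.

Our slow observable is $h=H1$, extended by $h(a)=0$. By (8), $h(x)$ is $g$ times the mean time needed to reach $a$ from $x$. It is also the fraction of $\varphi_2$ contributed by forests in which $x$ lies outside the tree of $a$. Thus $0\le h\le1$.

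**Lemma 1.** *We have $\varphi_{k-1}\varphi_{k+1}\le C\varphi_k^2$ for $k=2,3$. If $\mu(a)\ge1/(2d)$, then*
$$1/g\le2d\,\tau_1,\qquad \tau/g\le2d\,\tau_1\tau_2,\qquad \tau\le C\tau_2. \tag{9}$$

The first statement is a weak form of Newton's inequalities for M-matrices [13]. The short proof below is a tree surgery like those in [16].

**Proof.** Let $F,F'$ be forests, and let $V$ be a tree of $F'$ containing no root of $F$. Exchange between $F$ and $F'$ the edges leaving the states of $V$. No cycle is created: the edges of $F'$ neither enter nor leave $V$, whereas the edges of $F$ eventually lead out of $V$. The product of the weights is unchanged, and the root of $V$ passes from $F'$ to $F$. Each resulting pair arises at most $C$ times.

Such a $V$ exists whenever $F'$ has more roots than $F$. Taking $F,F'$ counted by $\varphi_{k-1},\varphi_{k+1}$ proves the first statement. Taking them counted by $\varphi_1,f_2$ gives $\varphi_1f_2\le C\varphi_2f_1$, that is, $\mu(a)f_2\le C\varphi_2$. Now (9) follows from $\varphi_k\le f_k$ and $\varphi_1=\mu(a)f_1$. □

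We regard $h$, $g$ and $\tau$ as functions of the edge weights, and write $\partial_e=\partial/\partial w_e$.

**Lemma 2.** *For all edges $e,e'$, pointwise,*
$$|\partial_eh|\le\tau,\qquad |\partial_e\partial_{e'}h|\le C\tau^2,\qquad w_e|\partial_eh|\le h(1-h).$$
*Moreover, $|\partial_eg|+|\partial_e(1/\tau)|\le C$.*

The third bound has the form of the response bounds in [16].

**Proof.** Let $\psi$ be any partial sum of the terms of $\varphi_k$. Deleting an edge adds a root, so
$$0\le\partial_e\psi\le\varphi_{k+1},\qquad 0\le\partial_e\partial_{e'}\psi\le\varphi_{k+2},\qquad w_e\partial_e\psi\le\psi.$$
Write $h(x)=\psi/\varphi_2$, where $\varphi_2=\psi+\psi'$. Then
$$\partial_eh(x)=\frac{(1-h(x))\,\partial_e\psi-h(x)\,\partial_e\psi'}{\varphi_2}.$$
This gives the first and third bounds. The others follow from the quotient rule and the inequalities $\varphi_1\varphi_3\le C\varphi_2^2$ and $\varphi_2\varphi_4\le C\varphi_3^2$. □

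The next lemma shows that $h$ controls any distribution that moves slowly.

**Lemma 3.** *Suppose that $\mu(a)\ge1/(2d)$, and put $\bar g=g/(1-\mu(h))$, so that $g\le\bar g\le2d$. Let $\nu$ be a probability distribution and $y=\|\nu L\|$.*

*(a) We can write $\nu L=v_1L+v_2L$, with $\|v_1L\|\le Cg\|\nu-\mu\|$ and $\|v_2\|\le\tau y$.*

*(b) $\nu L(h)=-\bar g\,[(\nu-\mu)(h)+O(\tau y)]$.*

*(c) $\|\nu-\mu\|\le C\,(|(\nu-\mu)(h)|+\tau y)$.*

*(d) If $\pi'$ is a measure with $0\le\pi'\le\mu$, and $w_e>0$, then*
$$|(\nu-\pi')(\partial_eh)|\le C\,(g\tau/w_e+\tau^2y).$$

**Proof.** Put $\lambda=\nu(a)/\mu(a)\le2d$ and $v=\nu-\lambda\mu$. Then $v(a)=0$, $vL=\nu L$ and $\|v\|\le C\|\nu-\mu\|$. Away from $a$ we have $vL=-vA$, so $\|vA\|\le y$.

(a) By (8), $v=v_1+v_2$, where $v_1=vH$ and $v_2=vAH'$ are extended by zero at $a$. Clearly $\|v_2\|\le\tau y$. The measure $v_1L$ has total mass zero and equals $-gv$ away from $a$. Hence $\|v_1L\|\le2g\|v\|$.

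(b) We have $\nu L(h)=-vA(h)=-g\,v(1)=-g(1-\lambda)$. On the other hand,
$$1-\lambda=v(h)+v_2(1)=(\nu-\mu)(h)+(1-\lambda)\mu(h)+O(\tau y). \tag{10}$$
Solving for $1-\lambda$ gives (b).

(c) Choose $b\neq a$ such that the forests with root set $R=\{a,b\}$ have weight at least $\varphi_2/d$. By the matrix forest theorem, the entries of $A_R^{-1}$ lie in $[0,d\tau]$. With all row vectors restricted to the complement of $R$,
$$v=(vA)A_R^{-1}+v(b)P(b,\cdot)A_R^{-1}.$$
So $v$ is within $C\tau y$ of a measure of constant sign, and $\|v\|\le|v(1)|+C\tau y$. Since $v(1)=1-\lambda$ and $\|\nu-\mu\|\le\|v\|+|1-\lambda|$, the claim follows from (10) and $1-\mu(h)\ge1/(2d)$.

(d) By (8),
$$H(1-h)=HAH'1=gH'1\le g\tau. \tag{11}$$
If $z\ne a$ and $\mu(z)>0$, the mean number of visits to $z$ before reaching $a$, starting from $z$, equals $\mu(z)$ times the commute time between $z$ and $a$ [1, chapter 2]. Keeping only the time from $z$ to $a$ gives $\mu(z)h(z)\le H(z,z)$. With (11), we obtain
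$$\mu(z)h(z)(1-h(z))\le g\tau\quad\text{for all }z. \tag{12}$$
Now write $\nu-\pi'=(\lambda\mu-\pi')+vH+v_2$, where $|\lambda\mu-\pi'|\le2d\mu$. For the first two terms, use $|\partial_eh|\le h(1-h)/w_e$ with (12) and (11), respectively. For the last term, use $|\partial_eh|\le\tau$. □

Finally, we estimate the relaxation times of serial dynamics.

**Lemma 4.** *Let $P$ be a serial update matrix with $1-q\ge\epsilon>0$. Then $P$ is $(C/\epsilon)$-aperiodic. If $M=2$, then also*
$$\tau_2\le C\epsilon^{-\lfloor N/2\rfloor},\qquad \tau_1+\tau_1\tau_2\le C\epsilon^{-N}.$$

**Proof.** Fix $x$ and a site $i$. An update at $i$ leads to some $x'$ with probability at least $1/M$. The update laws at $i$ from $x$ and from $x'$ both give probability at least $\epsilon/M$ to some common value. Writing that value produces the same configuration $z$ in both cases. Hence $P(x,z)$ and $P^2(x,z)$ are at least $\epsilon/(MN)^2$.

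Let $M=2$ and $m=\lfloor N/2\rfloor$. For each $i$,
$$\min_xp^{(i)}(0|x)+\min_xp^{(i)}(1|x)\ge\epsilon.$$
After relabelling the values at each site, we may assume that $p^{(i)}(0|x)\ge\epsilon/2$ for all $i,x$. Identify a configuration with the set of its non-zero sites. A *descending* edge removes one element, and it has weight at least $\epsilon/(2N)$.

Take a forest with three roots $x_1,x_2,x_3$ and trees $V_1,V_2,V_3$. Label them so that $\emptyset\in V_3$ and $|x_1\setminus x_2|\le|x_2\setminus x_1|$. Put $z=x_1\cap x_2$.

Choose descending paths from $x_1$ to $z$, from $x_2$ to $z$, and from $z$ to $\emptyset$. Together they have $|x_1\cup x_2|\le N$ edges, and at most one of these leaves any state. For each state on these paths outside $V_3$, make its path edge its only outgoing edge. All states now lead to $x_3$. The weight has been multiplied by at least $(\epsilon/2N)^N$, and each resulting forest arises at most $C$ times. Therefore $f_3\le C\epsilon^{-N}f_1$.

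Next we remove just one root. Suppose that a descending path of length at most $m$ leads from a root to a state outside its tree. Redirecting the states along this path, up to its first exit from the tree, gives a forest with two roots. Such a path always exists:

- If $z\notin V_1$, go from $x_1$ to $z$. This is possible since $|x_1\setminus x_2|\le m$.
- If $z\in V_1$ and $|x_2\setminus x_1|\le m$, go from $x_2$ to $z$.
- Otherwise $|x_1|\le N-m-1\le m$, and we go from $x_1$ to $\emptyset$.

Hence $f_3\le C\epsilon^{-m}f_2$. Deleting an edge also shows that $f_2\le Cf_3$, so $\tau_1\le C\tau_1\tau_2$. □

## 5. Proofs

**Proof of theorem 1.** Let $\rho\in(0,1)$ be a small constant, to be chosen in terms of $d$. Constants $C_\rho$ may depend on $\rho$ and $d$. Put
$$\varepsilon=\gamma T_2\sqrt S\ge\gamma T_2^2,\qquad \theta=\rho/\sqrt S.$$
We may assume that $\omega\le1/(2d)$ and that $\varepsilon$ is as small as we wish in terms of $\rho$ and $d$, since otherwise (2) is trivial. In particular, $2\gamma\le\gamma T_2\le\theta$.

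Choose $a$ with $\pi(a)\ge1/d$, so that $\mu_j(a)\ge1/(2d)$ for all $j$. An index $j$ refers to the matrix $P_j$, except that we leave it off $\tau$. By (9),
$$g_j\ge\frac1{2dT_1},\qquad \tau\le CT_2,\qquad \tau\le CSg_j,\qquad \theta\tau\le C\rho. \tag{13}$$
By lemma 2, $g$ and $1/\tau$ vary by at most $C\gamma$ on the segment from $P_j$ to $P_{j+1}$. As $\gamma T_2$ is small, $\tau$ changes by at most a factor of two on that segment.

Write $\nu_j=\nu P_0\cdots P_{j-1}$, $\xi_j=\nu_jL_j$ and $y_j=\|\xi_j\|$. Fix $j_0$, and put
$$E=\omega+\max_{j_0\le j\le n}\|\nu_j-\pi\|,\qquad B=\rho E+C_\rho(\omega+\varepsilon),$$
with a sufficiently large $C_\rho$. We shall prove that
$$\|\nu_j-\pi\|\le CB\qquad\text{for }j_0+C_\rho(T_1+T_2\log T_1)\le j\le n. \tag{14}$$
Once $C\rho\le\frac12$, this halves $E$, up to an error $C(\omega+\varepsilon)$, in each period of length $C(T_1+T_2\log T_1)$. Iteration then gives (2).

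*Step 1: the distribution moves slowly.* Let $k\le C_\rho T_2$ be the integer from lemma A1. From
$$\xi_{j+1}=\xi_jP_j+\nu_{j+1}(P_{j+1}-P_j)$$
and $\|P_j\cdots P_{j+k-1}-P_j^k\|\le\gamma k^2$, we get
$$y_{j+k}\le\|\xi_jP_j^k\|+\gamma k^2y_j+\gamma k.$$
We estimate the first term in two ways, for $j\ge j_0$. Lemma A1, applied to $\nu_j-\mu_j$, gives
$$\|\xi_jP_j^k\|\le\rho y_j+\rho E/T_2.$$
Alternatively, split $\xi_j$ by lemma 3(a) and apply lemma A1 to $v_2$. Since $\|v_2L_j\|\le y_j+Cg_jE$ and $\|v_2\|/T_2\le Cy_j$, this gives
$$\|\xi_jP_j^k\|\le C\rho y_j+Cg_jE.$$
Put $m_j=\min\{g_j,\rho/T_2\}$. For small $\rho$ and $\varepsilon$, it follows that
$$y_{j+k}\le\tfrac12y_j+CEm_j+\gamma k.$$

We have $y_j\le2E\le 6$, $|m_{j+1}-m_j|\le C\gamma$ and $m_j\ge\rho/(2dT_1)$. Iterating $\lceil\log_2(2dT_1/\rho)\rceil$ times therefore yields
$$y_j\le CEm_j+C_\rho\gamma T_2\qquad\text{for }j\ge j_1, \tag{15}$$
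where $j_1-j_0\le C_\rho T_2\log T_1$.

By (13), $\theta\tau\gamma T_2\le Cg_j\varepsilon$. Together with (15), this shows that for $j\ge j_1$
$$T_2y_j\le CB,\qquad \theta\tau y_j\le Cg_jB. \tag{16}$$

*Step 2: a corrected observable.* Lemma 3(d) controls the change of $h$ caused by edges of weight above $\theta$. We cancel the effect of the other edges to first order by setting
$$\hat h_j=h_j-\sum_e\min\{w_{e,j},\theta\}\,\partial_eh_j.$$
Let $\pi'$ be the pointwise minimum of $\mu_0,\dots,\mu_n$, and define
$$W_j=(\nu_j-\pi')(\hat h_j).$$
We have $\|\pi'-\mu_j\|\le C\omega$ and $\|\hat h_j-h_j\|\le C\theta\tau\le C\rho$. Hence
$$W_j=(\nu_j-\mu_j)(h_j)+O(B). \tag{17}$$

Taylor's formula, lemma 2 and $\gamma\le\theta$ give $\hat h_{j+1}=h_j+O(\theta\tau)$ and
$$\hat h_{j+1}-\hat h_j=\sum_e\big[(w_{e,j+1}-\theta)_+-(w_{e,j}-\theta)_+\big]\,\partial_eh_j+O(\theta\gamma\tau^2).$$
Each bracket has modulus at most $\gamma$, and it vanishes unless $w_{e,j}\ge\theta/2$. Lemma 3(d) then gives
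$$\begin{aligned}W_{j+1}-W_j&=\xi_j(\hat h_{j+1})+(\nu_j-\pi')(\hat h_{j+1}-\hat h_j)\\&=\xi_j(h_j)+O\Big(\theta\tau y_j+\frac{\gamma g_j\tau}{\theta}+\gamma\tau^2y_j+\theta\gamma\tau^2\Big).\end{aligned}$$

For $j\ge j_1$, all four errors are $O(g_jB)$. The first is covered by (16). For the others, (13) and $\gamma T_2\le\theta$ give
$$\frac{\gamma g_j\tau}{\theta}\le\frac{Cg_j\varepsilon}{\rho},\qquad \gamma\tau^2y_j\le C\theta\tau y_j,\qquad \theta\gamma\tau^2\le Cg_j\varepsilon.$$
Using lemma 3(b), (16) and (17) for the term $\xi_j(h_j)$, we arrive at
$$W_{j+1}=(1-\bar g_j)W_j+O(\bar g_jB). \tag{18}$$

*Step 3: contraction.* Suppose first that $\bar g_j>1$. Lemma 3(b) then gives $|(\nu_j-\mu_j)(h_j)|\le y_j+C\tau y_j\le CB$. By (17), (18) and $\bar g_j\le 2d$, it follows that $|W_{j+1}|\le CB$. So in every case
$$|W_{j+1}|\le(1-\kappa_j)|W_j|+C\kappa_jB,\qquad \kappa_j=\min\{\bar g_j,1\}\ge\frac1{2dT_1}.$$
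Since $|W_{j_1}|\le CE$, we have $|W_j|\le CB$ for $j\ge j_1+C_\rho T_1$. Now (16), (17) and lemma 3(c) imply (14). □

**Proof of corollary 1.** Apply theorem 1 between times $n/2$ and $n$, with $\pi=\mu_\infty$, $T_1=Cn^{a_1}$, $T_2=Cn^{a_2}$ and $S=T_1T_2$. All three terms in (2) tend to zero.

For optimality, take example 2 with $N=1$, $M=3$, $\alpha_1=a_2$ and $\alpha_2=a_1$. The matrices are lazy for large $t$, and the finitely many others may be replaced by lazy ones. Since $X_tY_t=0$,
$$f_3=1,\qquad f_2=t^{-a_2}+t^{-a_1}+X_t+Y_t,\qquad f_1=t^{-a_1}(t^{-a_2}+X_t+Y_t).$$
Thus $\tau_1\sim t^{a_1}$ and $\tau_2\sim t^{a_2}$. By (7), the speed is $O(t^{-(a_1+3a_2)/2+2\iota})$. Lemma A2 applies for arbitrarily small $\iota$. □

**Proof of theorem 2.** For $M\ge3$, sufficiency and (5) are the case $r=1$ of theorem 3. That case also covers $\delta\ge1+\alpha$ for $M=2$.

Suppose then that $M=2$ and $\delta\ge\alpha D$. Let
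$$\epsilon=\min\{1-q_j:\ n/2\le j\le n+1\},\qquad\text{so that }n^\alpha\epsilon\to\infty. \tag{19}$$
By lemma 4, theorem 1 applies to the matrices $P_j$ with $n/2<j\le n+1$, with
$$T_2=C\epsilon^{-\lfloor N/2\rfloor},\qquad T_1=S=C^2\epsilon^{-N},\qquad \pi=\mu_\infty,\qquad \omega=\omega_n.$$
Here $\gamma=O(n^{-\delta})$ and $T_2\log T_1=O(T_1)$. Whatever the law at time $\lfloor n/2\rfloor$, the law at time $n$ is therefore within
$$C\big[\omega_n+n^{-\delta}\epsilon^{-D}+\exp(-cn\epsilon^N)\big] \tag{20}$$
of $\mu_\infty$. By (19), this tends to zero, and it gives (5) when $\alpha<1/N$.

Conversely, let $M\ge2$ and $\delta<\min\{\alpha D,1+\alpha\}$. In example 2, take $\alpha_1<\alpha_2<\alpha$ close to $\alpha$ and $\iota$ small. Then $u+\kappa$ is close to $\alpha(3N_1+N_2)/2=\alpha D$. By (7) and lemma A2, conditions (3) and (4) hold, but the dynamics is not strongly ergodic. □

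**Proof of theorem 3.** Suppose first that $\delta\ge(r+1)\alpha N$, and take $\epsilon$ from (19). Constants may now depend on $r$ and on the dynamics.

We use the coupling of [11, section 4]: two copies select the same site, and their new values agree with probability at least $\epsilon$. After $N$ steps the copies coincide with probability at least $N!N^{-N}\epsilon^N$. Hence there is an $\ell\le C\epsilon^{-N}=o(n)$ such that any product of $\ell$ of the matrices $P_j$, $n/2\le j\le n$, contracts measures of total mass zero by a factor $\frac14$.

Consider a window $[j_0,j_0+\ell]\subset[n/2,n]$. Let $Q_t$ be the Taylor polynomial of $P_t$ at $j_0$, of degree $r-1$. Its rows sum to one, and on the window its entries differ from those of $P_t$ by at most $\Delta=Cn^{-\delta}\ell^r$. With $J$ the matrix of ones,
$$\tilde P_t=\frac{Q_t+2\Delta J}{1+2d\Delta}$$
is a positive stochastic matrix there, and $\|\tilde P_t-P_t\|\le C\Delta$. Its invariant distribution satisfies
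$$\tilde\mu_j-\mu_j=(\tilde\mu_j-\mu_j)P_j^\ell+\tilde\mu_j(\tilde P_j^\ell-P_j^\ell).$$
Consequently $\|\tilde\mu_j-\mu_\infty\|\le C(\omega_n+\ell\Delta)$.

We now use the observation, which underlies [2], that the tree formula limits oscillations. Each coordinate of $\tilde\mu_t$ is a rational function of $t$ of degree at most $dr$, without poles in the window. It is therefore monotone on each of a bounded number of intervals. Thus
$$\|\tilde\mu_{j_0}\tilde P_{j_0+1}\cdots\tilde P_{j_0+\ell}-\tilde\mu_{j_0+\ell}\|\le\sum_{j=j_0}^{j_0+\ell-1}\|\tilde\mu_{j+1}-\tilde\mu_j\|\le C(\omega_n+\ell\Delta).$$
Replacing $\tilde P$ by $P$ costs at most $C\ell\Delta$. For every $\nu$ we obtain
$$\|\nu P_{j_0+1}\cdots P_{j_0+\ell}-\mu_\infty\|\le\tfrac14\|\nu-\mu_\infty\|+C(\omega_n+n^{-\delta}\ell^{r+1}).$$
Iterating over consecutive windows ending at $n$ gives (20) with $(r+1)N$ in place of $D$. This proves strong ergodicity and the rate. Related powers of the relaxation time occur in [5, 18], for protocols whose low derivatives vanish at the final time.

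Suppose next that $\delta\ge r+\alpha$. Integrating (4) from infinity $r$ times shows that each update probability is a polynomial in $t$ plus $O(t^{-\alpha})$. The polynomial is bounded, hence constant. So $q_t=q_\infty+O(t^{-\alpha})$ for some $q_\infty$, and (3) forces $q_\infty<1$. Then (3) holds for every $\alpha>0$, and the first case applies with a small $\alpha$.

Finally, let $M\ge3$. In example 2, $u+r\kappa$ tends to $(r+1)\alpha N$ as $\alpha_1,\alpha_2\uparrow\alpha$ and $\iota\downarrow0$. By (7) and lemma A2, this gives a counterexample for each $\delta<\min\{(r+1)\alpha N,r+\alpha\}$. □

## Appendix

**Lemma A1.** *Given $d\ge3$, $\rho\in(0,1)$ and $T\ge1$, there is a positive integer $k\le C_\rho T$ with the following property. For every $T$-aperiodic stochastic matrix $P$ on $d$ states and every signed measure $v$,*
$$\|vLP^k\|\le\rho\,\big(\|vL\|+\|v\|/T\big),\qquad L=P-I.$$

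**Proof.** Let $\lambda=1-u$ be an eigenvalue of $P$. The theorem of Dmitriev and Dynkin [9] states that $|\operatorname{Im}u|\tan(\pi/d)\le\operatorname{Re}u$. Hence
$$\operatorname{Re}u\ge s|u|,\qquad s=\sin(\pi/d). \tag{A1}$$
If $|u|\le s$, this gives $2(1-|\lambda|)\ge2\operatorname{Re}u-|u|^2\ge s|u|$.

For general $u$, take a right eigenvector $\phi$ with $\|\phi\|=\phi(x)=1$. Write $\lambda=|\lambda|\chi$ with $|\chi|=1$, and let $z$ be the state that aperiodicity assigns to $x$. Then
$$1-|\lambda|=\sum_{z'}P(x,z')\big(1-\operatorname{Re}(\bar\chi\phi(z'))\big)\ge\frac{|\phi(z)-\chi|^2}{2T}.$$
The same computation for $P^2$ gives $1-|\lambda|^2\ge|\phi(z)-\chi^2|^2/(2T)$. Therefore
$$|u|\le|\chi-\chi^2|+1-|\lambda|\le5\sqrt{T(1-|\lambda|)}.$$
Using this for $|u|>s$, we conclude that every eigenvalue satisfies
$$1-|\lambda|\ge c\min\{|u|,1/T\}. \tag{A2}$$

Put $\ell=2^{d+1}T/\rho$ and $R=(I-\ell L)^{-1}$. This matrix is stochastic, commutes with $P$, and satisfies $\ell LR=R-I$. For an integer $m\ge\ell$, let $Z=(I-R)P^m$. Its eigenvalues have modulus at most $\min\{1,\ell|u|\}\,|\lambda|^m$, which is at most $C\ell/m$ by (A2). Since $\|Z\|\le2$, the Cayley–Hamilton theorem gives $\|Z^d\|\le C\ell/m$.

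The identity $I=(I-R)^d+R\sum_{i=0}^{d-1}(I-R)^i$ now yields
$$\|vLP^{md}\|\le\frac{C\ell}{m}\|vL\|+\frac{2^{d+1}}{\ell}\|v\|.$$
Take $m=\lceil C\ell/\rho\rceil$ and $k=md$. □

**Lemma A2.** *In example 2, $\mu_n$ converges to the point mass at $\mathbf 0$, but the dynamics is not strongly ergodic.*

**Proof.** Constants may depend on the parameters of the example. If $X_t=0$, the state $\mathbf 0$ is absorbing for $P_t$. Otherwise $Y_t=0$. In that case an excursion from $\mathbf 0$ starts with probability at most $t^{-u}$, and it involves only the $N_1$ non-zero sites of $\sigma_1$. From any of its states, it ends within $N_1$ steps with probability at least $ct^{-N_1\alpha_1}$. The mean return time to $\mathbf 0$ is therefore $1+O(t^{N_1\alpha_1-u})$, and $\mu_t(\mathbf 0)\to1$ by (6).

Call a period of $\chi$ a *cycle*. Consider $k=\lceil t^{2(u-\kappa)}\rceil$ consecutive cycles, starting near a large time $t$. Each has length of order $t^\kappa$. Their total length is of order $t^{2u-\kappa}=o(t)$.

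We first estimate escape probabilities. Start from $\sigma_l$, and apply the rule for $\Omega_l$ regardless of the configuration. Given the selected sites, the variables are independent. At any time, each of the $N_l$ non-zero sites has lost its value with probability at most $2t^{-\alpha_l}$. The probability that all of them have lost it simultaneously, at some moment within $\ell$ steps, is thus at most $\ell(2t^{-\alpha_l})^{N_l}$. This auxiliary process agrees with the true one until it leaves $\Omega_l$. By (6), we obtain two facts.

(i) From $\sigma_2$, the chain stays in $\Omega_2$ until the end of the $k$ cycles, with probability $1-o(1)$.

(ii) From $\sigma_1$, it stays in $\Omega_1$ until the end of the current cycle, with probability $1-o(1)$. Here we also use that a move of probability $Y$ occurs during the cycle with probability $O(t^{\kappa-u})=o(1)$.

Now start a cycle at $\mathbf 0$. There are at least $ct^\kappa$ times at which the factor $\chi$ in $X$ equals $1$. At each of them, the chain has not yet left $\mathbf 0$ with probability $1-o(1)$, and then leaves with probability at least $ct^{-u}$. So it leaves at one of these times with probability at least $ct^{\kappa-u}$. With probability at least $c$, the next $N$ steps select every site once and produce $\sigma_1$.

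By (ii), the same argument applies to the later times at which the factor $\chi$ in $Y$ equals $1$. It takes the chain into $\Omega_2$, and then to $\sigma_2$, with probability at least $ct^{\kappa-u}$. Hence a cycle started at $\mathbf 0$ visits $\sigma_2$ with probability at least $c/k$.

Suppose that the law of the chain converged to the point mass at $\mathbf 0$. Let $p_i$ be the probability of a visit to $\sigma_2$ during the first $i$ of these cycles. For large $t$, the Markov property gives
$$p_{i+1}\ge p_i+\frac ck\Big(\frac12-p_i\Big).$$
It follows that $p_k\ge\min\{1,c\}/4$. By (i), the probability of $\Omega_2$ at the end of the $k$ cycles is bounded away from zero as $t\uparrow\infty$. This is a contradiction. □

## References

[1] Aldous D and Fill J A 2002 *Reversible Markov Chains and Random Walks on Graphs* (unfinished monograph)

[2] Anily S and Federgruen A 1987 Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods *Oper. Res.* **35** 867–74

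[3] Berglund N 2020 An Eyring–Kramers law for slowly oscillating bistable diffusions arXiv:2007.08443

[4] Bradford K 2015 Stable adiabatic times for a continuous evolution of Markov chains arXiv:1507.06085

[5] Bradford K and Kovchegov Y 2010 Adiabatic times for Markov chains and applications arXiv:1008.1824

[6] Chebotarev P and Agaev R 2002 Forest matrices around the Laplacian matrix *Linear Algebra Appl.* **356** 253–74

[7] Connors D P and Kumar P R 1988 Balance of recurrence order in time-inhomogeneous Markov chains with application to simulated annealing *Probab. Eng. Inf. Sci.* **2** 157–84

[8] Costa P C S, Morales M E S, An D and Kristjuhan K 2026 Adiabatic tracking and geometric schedules for classical and quantum Gibbs-state preparation arXiv:2610.06268

[9] Dmitriev N and Dynkin E 1946 On characteristic roots of stochastic matrices *Izv. Akad. Nauk SSSR Ser. Mat.* **10** 167–84

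[10] Geman S and Geman D 1984 Stochastic relaxation, Gibbs distributions and the Bayesian restoration of images *IEEE Trans. Pattern Anal. Machine Intell.* **6** 721–41

[11] Gielis G and Maes C 1999 A simple approach to time-inhomogeneous dynamics and applications to (fast) simulated annealing *J. Phys. A: Math. Gen.* **32** 5389–407

[12] Hajek B 1988 Cooling schedules for optimal annealing *Math. Oper. Res.* **13** 311–29

[13] Holtz O 2005 M-matrices satisfy Newton's inequalities *Proc. Am. Math. Soc.* **133** 711–7

[14] Isaacson D L and Madsen R W 1976 *Markov Chains: Theory and Applications* (New York: Wiley)

[15] Khodabandehlou F, Maes C and Netočný K 2023 On the Poisson equation for nonreversible Markov jump processes arXiv:2310.19219

[16] Owen J A, Gingrich T R and Horowitz J M 2020 Universal thermodynamic bounds on nonequilibrium response with biochemical applications *Phys. Rev.* X **10** 011066

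[17] Sinitsyn N A 2009 Stochastic pump effect and geometric phases in dissipative and stochastic systems arXiv:0903.4231

[18] Takahashi K 2023 Adiabatic theorem for classical stochastic processes arXiv:2309.16198

[19] Walton N 2020 An adiabatic theorem for policy tracking with TD-learning arXiv:2010.12848
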